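# On the Limits of Training Data Preservation of Learnware under Planted Records

Claude

*Autonomous unpublished manuscript*

## Abstract

The RKME (Reduced Kernel Mean Embedding) specification of a learnware summarizes a training set in $\mathbb R^d$ by $m$ weighted points. Lei, Tan and Zhou argue that, with the Gaussian kernel, this compression protects the records under every continuous distribution. We determine how much protection survives when the set contains, besides $n$ honest records, $t$ points chosen in advance by an adversary.

Suppose the honest records have a compactly supported density, $m\le n/2$, $t\le m-O(\log^d n)$, and the specification is computed to sufficient precision. Then $t$ distant records disclose $\lfloor(1+1/d)t\rfloor$ honest records to any prescribed accuracy. A specification can therefore disclose more records than it has points. For exact minimizers with a standard tie-breaking rule and $n\ge(2d+1)m+2$, we prove that this number cannot be exceeded as the required error tends to zero, and that only records of half-space depth $O(dt)$ can be reached. Under the same assumptions, the number is zero for the Cauchy kernel.

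## 1 Introduction

A learnware is a trained model together with a public specification, which lets a dock system match the model to new tasks [Zhou and Tan, 2024]. The specification is computed from the developer's data, so developers need to know what it gives away.

Lei, Tan and Zhou [2024], henceforth LTZ, study this question for the Gaussian RKME. Their argument is geometric. The datasets that share a specification form a high-dimensional manifold, and this manifold is not parallel to a coordinate subspace, so individual records can move along it. From this they state risk bounds that need no assumption on the distribution beyond continuity, and they recommend sizes $m$ of order $\sqrt n$.

A distribution-free guarantee has to cover data with a small hostile component, as arises when outsiders can contribute records. Already in the linkage game of LTZ, a point chosen by the adversary may be inserted into the training set. We ask what such points reveal about the *other* records. Our contributions are as follows.

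- We construct $t$ points whose presence makes every sufficiently accurate Gaussian RKME disclose the $\lfloor(1+1/d)t\rfloor$ outermost honest records in a chosen direction. The honest records must be bounded and untied in that direction. One copy of each planted point suffices when $m-t$ is at least a constant times $\log^d n$. The construction also gives continuous distributions, depending on the sample size, whose i.i.d. samples have linkage risk tending to one at the recommended size.
- We prove a matching upper bound for exact minimizers, for data with a density and $n\ge(2d+1)m+2$, in the limit of vanishing reconstruction error. In the same setting, records of depth above $(2d+1)t+1$ cannot be extracted. No record can be extracted if the planted points are confined to a fixed bounded set, or if the Cauchy kernel is used.

Related work is discussed in Appendix A, and all proofs are in Appendix C.

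## 2 Preliminary

After rescaling the data, the Gaussian kernel is $k(x,y)=e^{-|x-y|^2/2}$. We write $k_x=k(x,\cdot)$, and $\|\cdot\|$ is the norm of its reproducing kernel Hilbert space $\mathcal H$.

**Planting stage.** The developer holds honest records $X=(x_1,\dots,x_n)$. Without seeing them, the adversary chooses $Y=(y_1,\dots,y_t)$ and contributes $w_j\ge1$ copies of $y_j$. The main case is $w_j=1$.

**Submitting stage.** The total number of records is public, so we omit normalization and put
$$\mu=\sum_{i=1}^n k_{x_i}+\sum_{j=1}^t w_jk_{y_j},\qquad \nu=\sum_{j=1}^m\beta_jk_{z_j}.$$
The developer publishes $(\beta_j,z_j)_{j\le m}$. We call it *$\eta$-optimal* if $\|\mu-\nu\|^2$ is within $\eta^2$ of its infimum.

The weights may range over $\mathbb R$, as in LTZ, or over $[0,\infty)$. Results hold under either convention unless we say otherwise. With nonnegative weights the minimum is attained: the weights are bounded because $\sum\beta_j^2\le\|\nu\|^2$, and points escaping to infinity can be dropped from a minimizing sequence.

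Let $E_s(X)$ be the least error in approximating $\sum_i k_{x_i}$ by $s$ points with nonnegative weights. The following estimates are standard.

**Lemma 2.1.** *We have $E_0(X)\le n$, and $E_s(X)\le n/\sqrt s$ for $s\ge1$. If all $|x_i|\le R$, then $E_s(X)\le1/4$ whenever*
$$s\ge s_0(n,R):=\lceil e^2R^2+2\log(8n)\rceil^d+1.$$

## 3 Specification can disclose more records than it has points

**Quantifying approach.** We count the honest records that can be computed from the specification to a prescribed accuracy. The only condition on them is the following.

**Definition 3.1** (Separated dataset)**.** Let $|u|=1$, $R\ge1$ and $0<\tau\le1$. A dataset is *$(u,R,\tau)$-separated* if all $|x_i|\le R$ and, after sorting, $u\cdot(x_i-x_{i+1})\ge\tau$ for all $i<n$.

**Technical overview.** A distant planted point forces the optimizer to put a point $z$ near it. Optimality then reveals the value and gradient at $z$ of $G=\sum_ik_{x_i}$. The vector $z+\nabla G(z)/G(z)$ is an average of the records with almost all its weight on the outermost one, so that record is disclosed.

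This uses only $d$ of the $d+1$ numbers revealed at $z$. The main work is to arrange the planted points so that the leftover numbers from each group of $d$ points determine one further record, although all the remaining records are unknown.

### 3.1 Disclosure evaluation

**Theorem 3.2** (Lower bound on disclosure)**.** *For every $d$ there is $C_d$ with the following property. Let $1\le t\le m\le n$, let $u,R,\tau$ be as above, and let $L\ge(2nR/\tau)^{C_d}$. There are points $y_1,\dots,y_t$ of norm at most $2tL$, depending only on $t,u,R,\tau,L$, and a decoder such that the following holds.*

*Suppose that $X$ is $(u,R,\tau)$-separated and $\min_jw_j\ge4E_{m-t}(X)$. Given the multiplicities and any $e^{-t^2L^2}$-optimal specification, the decoder returns points with*
$$|\hat x_i-x_i|\le e^{-\tau L/8}\qquad\text{for all } i\le K:=\min\{n,\ t+\lfloor t/d\rfloor\}.$$

**Remark.** By Lemma 2.1, single copies suffice when $m\ge t+s_0(n,R)$. In every dimension, $\lceil4n/\sqrt{m-t}\rceil$ copies suffice when $t<m$, and $4n$ copies suffice even when $t=m$.

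Geometrically, the datasets that satisfy the hypotheses and share a specification agree in $dK$ coordinates, up to an error that vanishes as $L\to\infty$. The manifold in the argument of LTZ can thus be arbitrarily close to a translate of a coordinate subspace.

### 3.2 Data preservation and search ability

Planting $t$ single records changes the normalized empirical embedding by at most $2t/(n+t)$. For $t\le\sqrt n$ this is of the order of the sampling error, so the specification remains useful for search. The construction also fits the i.i.d. model of LTZ.

**Corollary 3.3.** *Fix a distribution $\mathcal P$ on $\mathbb R^d$ with bounded density and compact support. For large $N$, there are distributions $\mathcal Q_N$ with smooth densities, and numbers $\varepsilon_N=O(N^{-1/2}\log N)$ and $\eta_N>0$, with the following property. Draw $N$ records independently from $(1-\varepsilon_N)\mathcal P+\varepsilon_N\mathcal Q_N$, and release any $\eta_N$-optimal specification of size $m=\lceil\sqrt N\rceil$. Then:*

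1. *With probability $1-o(1)$, a decoder recovers $(1+1/d-o(1))m$ of the records drawn from $\mathcal P$, each to accuracy $e^{-N}$.*
2. *For some target in the support of $\mathcal P$, an adversary can tell whether one draw was replaced by the target, with true positive rate minus false positive rate equal to $1-o(1)$.*

The quantity in part 2 is the linkage risk of LTZ. Their Corollary 4.5 bounds it by $0.001$ at this size, for a brute-force adversary that they regard as the strongest. No distribution-free bound below one holds against all adversaries.

## 4 Specification discloses no more than this

**Quantifying approach.** Fix $d,n,m,t$, the multiplicities, and a law of $X$ with a density on $\mathbb R^{nd}$. A *release rule* is a map $(X,Y)\mapsto T_Y(X)\in\mathbb R^{(d+1)m}$ that is *definable*: its graph is described by a first-order formula over the reals with arithmetic and $\exp$. This excludes devices such as hiding data in the digits of a tie-break.

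A rule is *exact* if it returns a minimizer whenever one exists, and the zero vector otherwise. For example, returning the lexicographically first minimizer of least Euclidean norm gives an exact release rule.

An adversary chooses $Y$ and a Borel map that turns the release into $n$ guesses in $\mathbb R^d$. It may know the law of $X$.

**Definition 4.1** (Exposure)**.** The entry $(i,a)$ is *$\delta$-exposed* if the $a$-th coordinate of some guess is within $\delta$ of that of $x_i$. An event is *negligible* if the supremum of its probability over all adversaries tends to zero as $\delta\to0$.

The supremum allows the planted points to move to infinity as $\delta\to0$. The *depth* of a record is the least number of honest records in a closed half-space containing it.

**Technical overview.** An entry can be exposed only where its coordinate vector nearly lies in the row space of the Jacobian of $T_Y$. We study the limits of these row spaces as $Y$ varies. At most $t$ points of a minimizer can escape to infinity, and the points that stay bounded contribute nothing to exposure in the limit.

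### 4.1 Exposure evaluation

**Proposition 4.2** (Bound from compression alone)**.** *For every release rule, the event that more than $(d+1)m$ entries are $\delta$-exposed is negligible.*

Theorem 3.2 with $t=m$ reaches this bound, up to rounding to whole records. So the Gaussian RKME can be made to disclose as many records as any definable summary of the same length. With fewer planted points, a stronger bound holds.

**Theorem 4.3** (Bound for the Gaussian kernel)**.** *Let $t\le m$ and $n\ge(2d+1)m+2$, and let the rule be exact. The following events are negligible:*

1. *More than $(d+1)t$ entries are $\delta$-exposed.*
2. *An entry of a record of depth greater than $(2d+1)t+1$ is $\delta$-exposed.*

*If $Y$ is restricted to a fixed bounded set, the event that any entry is $\delta$-exposed is negligible.*

In the other direction, among distinct records, one of depth at most $K$ is among the first $K$ in some direction without ties. Theorem 3.2 extracts it if the adversary uses that direction.

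**Corollary 4.4** (Exact number of records)**.** *Let the honest records be i.i.d. with a density supported in $\{|x|\le R\}$, where $R\ge1$. Use nonnegative weights, an exact rule and single copies. Assume $n\ge(2d+1)m+2$ and $1\le t\le m-s_0(n,R)$. The largest number of records whose entries can all be $\delta$-exposed with probability at least $1/2$, for every $\delta>0$, is*
$$\left\lfloor\frac{(d+1)\,t}{d}\right\rfloor .$$

### 4.2 Data preservation and the choice of kernel

LTZ ask how the kernel should be chosen, and they expect the Cauchy kernel to behave like the Gaussian. Planted records separate the two.

**Theorem 4.5** (Bound for the Cauchy kernel)**.** *Let $k(x,y)=(1+|x-y|^2)^{-1}$ and $n\ge(2d+1)m+2$, and let the rule be exact. For every fixed $t$ and fixed multiplicities, the event that any entry is $\delta$-exposed is negligible, with no restriction on $Y$.*

## 5 Discussion

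The lower bound concerns the optimization problem analyzed by LTZ. For polynomially bounded $R/\tau$, it uses points at polynomial distance and an exponentially small optimization error. It is not an attack on a floating-point implementation, and we do not claim that the decoder is efficient.

The upper bounds hold at fixed $n$ as $\delta\to0$. They give no explicit rate, and they do not exclude membership inference or coarse reconstruction. Within this scope they identify two remedies that add no noise: restricting records to a fixed bounded domain, and using the Cauchy kernel. Explicit rates and the exact depth threshold remain open.

## 6 Concluding remarks

Under the assumptions of Corollary 4.4, each planted record buys exactly $1+1/d$ honest records, up to rounding. When $t=m$ and enough copies are planted, the Gaussian RKME reaches the limit set by its number of parameters. A guarantee against reconstruction that improves on this count must therefore restrict the data, the kernel or the precision of the release.

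## A Related work

### A.1 Related work of learnware

LTZ introduced the geometric view of RKME privacy, including the dimension count $n-2m$ for $d=1$. The later work [SF, 2026] bounds the Bayes value that a specification adds to a model, using a stability analysis of the reduced set. We know of no earlier analysis of what planted records make an RKME reveal about the others.

### A.2 Related work of privacy

Tramèr et al. [2022] showed that poisoning a training set increases the leakage of other people's records, and our threat model is theirs. Reading data from optimality conditions is the method of Balle et al. [2022] and Haim et al. [2022].

Barzilai et al. [2025] recover the whole training set of a kernel model from order $nd$ queries. Tansley et al. [2026] prove recovery for sufficiently wide random feature models. Theorem 3.2 recovers part of a dataset from far fewer equations than unknowns, with an exact constant. Levi and Dagan [2026] obtain reconstruction on adversarially designed, finitely supported distributions, whereas our honest records may have any compactly supported density.

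Several of our techniques have classical ancestors. Removing exponentials in order of dominance is exponential peeling. Proposition 4.2 is related to the converses in analog compression [Wu and Verdú, 2010]. Lemma C.5 uses dimension counting in the style of Sontag [2002]. Lemma C.6(a) is an elementary relative of the exponent-independent inequalities of Borwein and Erdélyi [1997].

## B Background

### B.1 Kernels

The functions $\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the Gaussian space $\mathcal H$ [Steinwart et al., 2006]. Its norm is invariant under rigid motions. Differentiating the kernel gives $\|k_x-k_y\|\le|x-y|$ and $|\partial_v^2f(x)|\le\sqrt3\|f\|$ for unit vectors $v$.

The Gaussian and Cauchy kernels both have positive spectral densities. Hence their sections and first derivatives at distinct points are linearly independent.

### B.2 Definable sets

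The real field with $\exp$ is o-minimal [Wilkie, 1996]. We use the following consequences [van den Dries, 1998, Chapters 3, 4 and 7].

- **(O1)** A definable map is $C^1$ outside a closed null set. The boundary of a definable set is null.
- **(O2)** Closure preserves the dimension of a definable set. The union of a definable $q$-parameter family of sets of dimension at most $r$ has dimension at most $q+r$. A definable set with empty interior has less than full dimension, and every such set is null.
- **(O3)** In a definable family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and intervals on which it is continuous and monotone.

## C Proofs

### C.1 Proof of Lemma 2.1

The triangle inequality gives $E_0\le n$. Sampling $s$ records independently, each with weight $n/s$, gives mean squared error at most $n^2/s$.

Let $D=\lceil e^2R^2+2\log(8n)\rceil$. By Carathéodory's theorem, at most $D^d+1$ records, with nonnegative weights of total $n$, reproduce $\sum_i\phi_\alpha(x_i)$ for all $|\alpha|<D$. For $|x|\le R$,
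$$\sum_{|\alpha|\ge D}\phi_\alpha(x)^2=e^{-|x|^2}\sum_{l\ge D}\frac{|x|^{2l}}{l!}\le\frac{R^{2D}}{D!}\le e^{-D}.$$
The error is therefore at most $2ne^{-D/2}\le1/4$. ∎

### C.2 Lemmas for the lower bound

**Lemma C.1.** *If $\zeta_1,\dots,\zeta_N$ are at distance at least $\rho$ from $y$, there is $f\in\mathcal H$ with $f(y)=1$, all $f(\zeta_l)=0$, and $\|f-k_y\|\le e^{N^{3/2}/\rho}-1$.*

*Proof.* Translate so that $y=0$, and take $f(x)=k_0(x)\prod_l(1-\zeta_l\cdot x/|\zeta_l|^2)$. On the span of $\{\phi_\alpha:|\alpha|<N\}$, multiplication by the first coordinate has norm at most $\sqrt N$. By rotation, so does multiplication by any unit linear form. Expanding the product gives $\|f-k_0\|\le(1+\sqrt N/\rho)^N-1$. ∎

**The planted points.** Complete $u$ to an orthonormal basis $u,e_2,\dots,e_d$. Let $c_1,c_2,\dots$ repeat the list $0,e_2,\dots,e_d$ periodically, and set
$$q_j=(t+1-j)u+\frac{\tau}{12R}c_j,\qquad y_j=Lq_j,\qquad \rho=11n^{3/2},\qquad\eta=e^{-t^2L^2}.$$
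The $y_j$ are at distance at least $L$ from each other and from the origin.

Below, $A\lesssim B$ means $A\le(2nR/\tau)^cB$ with $c$ depending only on $d$. We choose $C_d$ so that $L$ dominates each such factor that occurs.

**Lemma C.2.** *Assume the hypotheses of Theorem 3.2. Put $w=\min_jw_j$ and $r=\mu-\nu$. Call a point of the specification* heavy *if its weight satisfies $|\beta|\ge w/(10m)$. Every $y_j$ has a heavy point within distance $\rho$, and every heavy point $z$ satisfies*
$$|r(z)|\le\eta,\qquad|\nabla r(z)|\le3\sqrt m\,\eta.$$

*Proof.* A competitor can fit the planted points exactly and use $m-t$ points for $X$. Hence $\|r\|\le w/4+\eta\le0.35w$. Deleting the points that are not heavy leaves a residual $r'$ with $\|r'\|\le0.45w$.

Suppose no heavy point is within $\rho$ of $y_j$. Apply Lemma C.1 at $y_j$ to the at most $3n$ other points occurring in $r'$. It gives $f$ with $\|f\|\le e^{1/2}$ and $\langle r',f\rangle=w_j\ge w$. This contradicts $0.45e^{1/2}<1$.

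Now let $z$ be heavy, with weight $\beta$. Changing $\beta$ by $\pm\eta$ is allowed under both conventions, and it changes $\|r\|^2$ by $\mp2\eta r(z)+\eta^2$. This change is at least $-\eta^2$, so $|r(z)|\le\eta$. Moving $z$ by $h$ gives in the same way
$$-\eta^2\le-2\beta\nabla r(z)\cdot h+(\sqrt3|\beta|\|r\|+\beta^2)|h|^2.$$
Optimizing over $h$ yields $|\nabla r(z)|^2\le\eta^2(1+\sqrt3\|r\|/|\beta|)\le8m\eta^2$. ∎

Fix any points $z_j$ with $|z_j-y_j|\le\rho$ for $j\le t$, and define
$$W_j(x)=e^{z_j\cdot x-|x|^2/2},\qquad S_j(X)=\sum_{i=1}^nW_j(x_i)(1,x_i)\in\mathbb R^{1+d}.$$

**Lemma C.3.** *Let $X,X'$ be sorted and $(u,R,\tau)$-separated. If $|S_j(X)-S_j(X')|\le W_j(-2Ru)$ for all $j\le t$, then $|x_i-x_i'|\le e^{-\tau L/8}$ for all $i\le K$.*

*Proof.* **Step 1: basic estimates.** Append $x_{n+1}=x'_{n+1}=-2Ru$, and put $\epsilon=e^{-\tau L/4}$. For $|x|,|x'|\le2R$,
$$\Big|\log\frac{W_j(x)}{W_j(x')}-Lq_j\cdot(x-x')\Big|\le(\rho+2R)|x-x'|.\tag{1}$$
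For $i<l$ and $j<j'$, both $q_j\cdot(x_i-x_l)$ and $(q_j-q_{j'})\cdot(x_i-x_l)$ are at least $\tau/2$. Consequently
$$\frac{W_j(x_l)}{W_j(x_i)}\le\epsilon,\qquad\frac{W_j(x_l)}{W_j(x_i)}\le\epsilon\,\frac{W_{j'}(x_l)}{W_{j'}(x_i)},\tag{2}$$
where the first inequality holds for every $j\le t$. The same is true of $X'$.

For $i\le n$, define
$$v_i=x_i-x_i',\qquad\Delta_{ji}=W_j(x_i)(1,x_i)-W_j(x_i')(1,x_i'),$$
$$b_{ji}=\max\{W_j(x_i),W_j(x_i')\}\,|v_i|.$$
Put $\Delta_{j,n+1}=S_j(X')-S_j(X)$, and define $b_{j,n+1}$ by the same formula with the convention $|v_{n+1}|=1$. Then
$$\sum_{i=1}^{n+1}\Delta_{ji}=0,\qquad|\Delta_{j,n+1}|\le b_{j,n+1}.\tag{3}$$
Let $B_{ji}=\max_{i\le l\le n+1}b_{jl}$, which is positive.

For $i\le n$, abbreviate $W=W_j(x_i)$ and $W'=W_j(x_i')$. For one of the choices $\xi\in\{x_i,x_i'\}$ we have the identity
$$\Delta_{ji}=(W-W')(1,\xi)+\min(W,W')\,(0,v_i).\tag{4}$$
Also, $|W-W'|$ is at most $|\Delta_{ji}|$, and it lies between $\min(W,W')|\log(W/W')|$ and $\max(W,W')|\log(W/W')|$. Together with (1) and (4), this gives
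$$b_{ji}\lesssim|\Delta_{ji}|\lesssim Lb_{ji},\qquad\min(W,W')\,|q_j\cdot v_i|\lesssim|\Delta_{ji}|/L.\tag{5}$$

**Step 2: the induction hypothesis.** Assign record $i$ to the point with index $p(i)=i-\lfloor i/(d+1)\rfloor$. Each block of $d$ consecutive points receives $d+1$ records, with two assigned to its last point. For $i\le K$ we have $p(i)\le t$. We prove by induction on $i\le K$ that
$$b_{p(i),i}\le L^3B_{p(i),i+1}.\tag{6}$$

By (2), inequality (6) implies $|v_i|\le2RL^3\epsilon\le e^{-\tau L/8}$, which is the conclusion of the lemma. By (1), it also makes $W_j(x_i)$ and $W_j(x_i')$ agree within a factor of two for every $j$. The second inequality of (2) then yields
$$b_{j'i}B_{j,i+1}\le2\epsilon\,b_{ji}B_{j',i+1}\qquad(j<j').\tag{7}$$
Taking $j=p(i)$ gives
$$b_{j'i}\le2\epsilon L^3B_{j',i+1}\qquad(j'>p(i)).\tag{8}$$

**Step 3: the first record assigned to a point.** Suppose that $d+1$ does not divide $i$, and that (6) holds for all earlier records. Put $j=p(i)$. Every $h<i$ has $p(h)<j$. Applying (8) for $h=i-1,\dots,1$ in turn gives $b_{jh}\le2\epsilon L^3B_{ji}$. By (3) and (5),
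$$b_{ji}\lesssim\epsilon L^4(b_{ji}+B_{j,i+1})+LB_{j,i+1}.$$
Thus $b_{ji}\lesssim LB_{j,i+1}$, which proves (6). If $i<n$, the same estimates give
$$|\Delta_{ji}+\Delta_{j,i+1}|\lesssim\epsilon L^5B_{j,i+1}+LB_{j,i+2}.\tag{9}$$

**Step 4: the extra record of a block.** Suppose that $d+1$ divides $i$, and that (6) holds for all earlier records. Shift the indices so that the current block has points $1,\dots,d$ and records $1,\dots,d+1$. Assume that (6) fails for record $d+1$. We claim that for all $j\le d$,
$$b_{j,j+1}>L^3B_{j,j+2},\qquad|\Delta_{jj}+\Delta_{j,j+1}|\le|\Delta_{j,j+1}|/L.\tag{10}$$

For $j=d$ the first inequality is our assumption. For any $j$, the first inequality gives $B_{j,j+1}=b_{j,j+1}$, and the second then follows from (9) and (5). The two together give $B_{j,j+1}\lesssim|\Delta_{jj}|\lesssim Lb_{jj}$. If $j>1$, apply (7) to record $j$ and the points $j-1<j$. It gives $B_{j-1,j+1}\lesssim\epsilon Lb_{j-1,j}$, which implies the first inequality for $j-1$. This proves (10).

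Next we prove, for $j=1,\dots,d+1$, that
$$|q_l\cdot v_j|\lesssim|v_j|/L\qquad(1\le l<j).\tag{11}$$
There is nothing to prove for $j=1$. Assume (11) for some $j\le d$, and define the linear forms $\lambda_l(s,x)=q_l\cdot(x-sx_j)$ for $1\le l\le j$. Then
$$|\lambda_l(\Delta_{jj})|=W_j(x_j')\,|q_l\cdot v_j|\lesssim|\Delta_{jj}|/L.$$
For $l<j$ this uses (11). For $l=j$ it uses (5) and the factor-two agreement from Step 2.

Put $\Delta=\Delta_{j,j+1}$, and let $W,W',\xi$ refer to its decomposition (4). By (10),
$$|\lambda_l(\Delta)|=\big|(W-W')\,q_l\cdot(\xi-x_j)+\min(W,W')\,q_l\cdot v_{j+1}\big|\lesssim|\Delta|/L.\tag{12}$$
Both datasets are separated and $|v_j|\le e^{-\tau L/8}$, so $|q_j\cdot(\xi-x_j)|\ge\tau/4$. The case $l=j$ of (12), combined with (5), therefore gives $|W-W'|\lesssim|\Delta|/L$. By (4), $|\Delta|\le2\min(W,W')|v_{j+1}|$. Substituting these two estimates into (12) proves (11) for $j+1$.

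The vectors $q_1,\dots,q_d$ of a block satisfy $|v|\lesssim\max_l|q_l\cdot v|$ for all $v$, by their construction. So (11) for $j=d+1$ forces $v_{d+1}=0$. This contradicts (10), and (6) follows.

The implicit constants grow only through the $d$ steps of (11). They do not accumulate between blocks, because the constant in (6) is explicit. ∎

### C.3 Proof of Theorem 3.2

For each $j\le t$, the decoder selects a heavy point $z_j$ within $\rho$ of $y_j$. With $G=\sum_ik_{x_i}$,
$$S_j(X)=e^{|z_j|^2/2}\big(G(z_j),\ \nabla G(z_j)+z_jG(z_j)\big).$$
Let $\hat S_j$ be the same expression with $G$ replaced by the known function $\nu-\sum_lw_lk_{y_l}=G-r$. We have $|z_j|\le1.2tL$ and $W_j(-2Ru)\ge e^{-2R|z_j|-2R^2}$. Lemma C.2 therefore gives
$$|\hat S_j-S_j(X)|\le e^{0.72t^2L^2}(1+|z_j|+3\sqrt m)\,e^{-t^2L^2}\le\tfrac12W_j(-2Ru).$$

Consider the sorted separated datasets $X'$ with $|\hat S_j-S_j(X')|\le\frac12W_j(-2Ru)$ for all $j$. They form a compact set containing $X$. The decoder returns the first $K$ records of its lexicographically least element, and Lemma C.3 applies. ∎

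### C.4 Proof of Corollary 3.3

Let $\mathcal P$ be supported in $\{|x|\le R\}$ with $R\ge1$, and fix a unit vector $u$. Take
$$t=m-s_0(N,R),\qquad\tau=N^{-3},\qquad L=\max\{(2NR/\tau)^{C_d},8N^4\}.$$
Let $\varepsilon_N=2t\log N/N$ and $\eta_N=\eta/2$. Let $\mathcal Q_N$ be the uniform mixture of smooth bumps of radius $\sigma$ around the $y_j$.

With probability $1-o(1)$, every bump is sampled, the number $n$ of records from $\mathcal P$ is at least $N/2$, and these records are separated. The last claim holds because $u\cdot x$ has a bounded density, so a gap below $N^{-3}$ has probability $O(1/N)$.

Moving the bump samples to their centers changes $\mu$ by at most $N\sigma$. For small enough $\sigma$, the release is thus $\eta$-optimal for a planted dataset with some multiplicities $w_j\ge1$.

These multiplicities can be read from the release. Take a point $z$ of weight at least $1/(10m)$ in absolute value within $11N^{3/2}$ of $y_j$. One exists by Lemma C.2, and the weight variation in that proof gives $|r(z)|\le\eta$ for any such point. All other data points are at distance at least $L/2$ from $z$. Hence $w_j$ is the integer nearest to $\nu(z)/k(y_j,z)$. Theorem 3.2 now proves part 1.

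For part 2, choose $x^*$ in the support of $\mathcal P$ with $N\mathcal P(u\cdot x\ge u\cdot x^*)\le t/2$. The adversary reports membership when one of the $K$ decoded points is within $e^{-N}$ of $x^*$.

If $x^*$ is present, then with probability $1-o(1)$ the honest records including $x^*$ are separated and $x^*$ is among the first $t$. It is then decoded. If $x^*$ is absent, then with probability $1-o(1)$ no record is within $2e^{-N}$ of it, so no decoded point is within $e^{-N}$. ∎

### C.5 Lemmas for the upper bounds

Put $p=(d+1)m$, and identify each entry with its coordinate vector $e\in\mathbb R^{nd}$. Call $e$ *$c$-hidden* at $(X,Y)$ if $T_Y$ is $C^1$ near $X$ and $e$ has distance at least $c$ from the row space of $DT_Y(X)$.

**Lemma C.4.** *For every release rule and fixed $c>0$, the event that some $c$-hidden entry is $\delta$-exposed is negligible.*

*Proof.* Fix an entry $e$ and a bounded box. Let $M_Y$ be the set of $X$ in the box at which $e$ is $c$-hidden. On $M_Y$, put $V=\Pi e/|\Pi e|^2$, where $\Pi$ is the orthogonal projection onto $\ker DT_Y(X)$. This field is definable in $(X,Y)$ and satisfies $|V|\le1/c$ and $V\cdot e=1$.

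Choose a smooth $H$ with $|H|\le2\delta$, $0\le H'\le1$, and $H'=1$ on $[-\delta,\delta]$. For $\psi\in C_c^\infty(\mathbb R^p)$, put $h(X)=H(e\cdot X-\psi(T_Y(X)))$. On $M_Y$,
$$V\cdot\nabla h=H'(e\cdot X-\psi(T_Y(X))).$$

By (O3), each line parallel to the $b$-th axis meets $M_Y$ in a uniformly bounded number of points and intervals on which $V_b$ and all components of $T_Y$ are continuous and monotone. For fixed $\psi$, the variation of $h$ on these intervals is uniformly bounded, so Fubini's theorem applies. Integration by parts on each interval gives $|\int V_b\partial_bh|\le8\delta/c$. Summing over $b$ gives
$$\int_{M_Y}H'(e\cdot X-\psi(T_Y(X)))\,dX\le C\delta,$$
with $C$ independent of $Y$ and $\psi$.

Every Borel $\psi$ is an almost everywhere limit of functions in $C_c^\infty$, for the image under $T_Y$ of Lebesgue measure on $M_Y$. By dominated convergence the bound extends to it. Thus the set of $X\in M_Y$ on which one of the $n$ guesses exposes $e$ has volume at most $nC\delta$. Since $X$ has a density, its probability tends to zero uniformly. Sum over the entries and enlarge the box. ∎

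For either kernel, let $U(z_1,\dots,z_s)$ be the span of the $k_{z_j}$ and their first partial derivatives. Let $\mathcal G_s$ be the set of all $\partial_af$ with $a\le d$ and $f$ in such a space. It consists of analytic functions and is closed under scalar multiplication. For each $a$ it is a definable family with $(2d+1)s$ parameters.

For a sequence $(g_\ell)$, let $\Omega$ be the open set of points that have a neighborhood on which the sequence is uniformly bounded.

**Lemma C.5.** *Almost every $X$ has distinct records and the following property, for all $s\le m$. If a sequence in $\mathcal G_s$ is bounded at each record of a subset $J$, then it has a subsequence whose $\Omega$ contains all but at most $(2d+1)s$ records of $J$.*

*Proof.* Put $q=(2d+1)s$. Let $\Sigma$ be the set of $(q+1)$-tuples of points at all of which some nonconstant $g\in\mathcal G_s$ has $|g|=1$. Level sets of such a $g$ have dimension at most $d-1$. By (O2),
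$$\dim\overline\Sigma\le q+(q+1)(d-1)<(q+1)d.$$
So for almost every $X$, no tuple of $q+1$ different records lies in $\overline\Sigma$.

Scale the sequence so that $|g_\ell|\le1/2$ on $J$. Pass to a subsequence along which the distance from each record of $J$ to $\{|g_\ell|=1\}$ converges in $[0,\infty]$. At most $q$ of the limits are zero, since otherwise a tuple of records would lie in $\overline\Sigma$. Around every other record of $J$, we eventually have $|g_\ell|<1$ on a fixed ball. ∎

**Lemma C.6.** *Let $(g_\ell)$ be a sequence in $\mathcal G_s$.*

*(a) For the Gaussian kernel, $\Omega$ is convex.*

*(b) For the Gaussian kernel with bounded centers $z_j$, and for the Cauchy kernel with arbitrary centers, $\Omega$ is empty or all of $\mathbb R^d$.*

*(c) For the Gaussian kernel with all centers tending to infinity, $g_\ell\to0$ pointwise on $\Omega$.*

*Proof.* In the Gaussian case, $F(x)=e^{|x|^2/2}g_\ell(x)$ is a sum of terms $e^{z_j\cdot x}$ multiplied by polynomials of degree at most two. For any $y,v$, the sequence $u_l=F(y+lv)$ is therefore annihilated by $Q_-(S)Q_+(S)$. Here $S$ is the shift, $\lambda_j=e^{z_j\cdot v}$, and
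$$Q_-(S)=\prod_{\lambda_j\le1}(S-\lambda_j)^3,\qquad Q_+(S)=\prod_{\lambda_j>1}(1-S/\lambda_j)^3.$$
The degrees satisfy $M_-+M_+=M:=3s$, and all coefficients are at most $2^M$ in absolute value.

(a) Let $x,x'\in\Omega$, and let $y$ range over a small neighborhood of a point of $[x,x']$. Take $v$ to be a small fixed multiple of $x'-x$. There is then a fixed finite range of indices whose first $M$ terms and last $M$ terms $u_l$ are uniformly bounded.

The first $M_-$ terms of $\tilde u=Q_+(S)u$ are bounded. Since $Q_-$ is monic, forward recursion bounds $\tilde u$ throughout the range. Since $Q_+$ has constant term one, backward recursion from the last $M_+$ terms then bounds $u$ throughout the range. In particular it bounds $u_0=F(y)$.

(b) With bounded Gaussian centers and bounded $v$, the monic recurrence $\prod_j(S-\lambda_j)^3u=0$ has bounded coefficients. Forward recursion carries a bound on one ball to any bounded set.

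In the Cauchy case,
$$g_\ell(x)=\pi_\ell(x)\prod_j\Big(\frac{1+|z_j|^2}{1+|x-z_j|^2}\Big)^3$$
for a polynomial $\pi_\ell$ of degree at most $6s$. Each fraction and its reciprocal are at most $2(1+|x|^2)$. A bound on one ball therefore bounds the coefficients of $\pi_\ell$, and hence bounds $g_\ell$ on every ball.

(c) Let $y\in\Omega$. Every subsequence has a further subsequence along which all $z_j/|z_j|$ converge. Choose $v$ orthogonal to none of the limits, and so small that $u_l$ is uniformly bounded for $|l|\le M$. Every $\lambda_j$ tends to $0$ or $\infty$, so $Q_-Q_+\to S^{M_-}$. The recurrence at index $-M_-$ gives $u_0\to0$. ∎

**Lemma C.7.** *Let $m<n$, and let the honest records be distinct.*

*(a) For either kernel, a minimizer has distinct points and nonzero weights. Its residual $r=\mu-\nu$ satisfies $r(z_j)=0$ and $\nabla r(z_j)=0$ for all $j$.*

*(b) For the Gaussian kernel, fix $X$ and take a sequence of planted sets and minimizers in which every point either converges or tends to infinity. The number of specification points tending to infinity is at most the number of planted points doing so.*

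*Proof.* (a) Linear independence gives $r\ne0$. Scaling $\nu$ shows that $\langle r,\nu\rangle=0$, so $\langle r,\mu\rangle=\|r\|^2>0$ and $r(x)>0$ at some data point $x$. A zero weight or a repeated point would leave room to add $r(x)k_x$, which lowers the squared error by $r(x)^2$. So neither occurs. Differentiating in the weights and points gives the equations.

(b) Write $\mu=\mu^0+\mu^\infty$, $\nu=\nu^0+\nu^\infty$ and $r=r^0+r^\infty$, separating the convergent points from the escaping ones.

First, the unit vectors of the form $f=\sum_{l\le N}c_lk_{\zeta_l}$, with $N$ fixed and the $\zeta_l$ bounded, form a precompact set. Indeed, the numbers
$$\sqrt{\alpha!}\,\langle f,\phi_\alpha\rangle=\sum_lc_le^{-|\zeta_l|^2/2}\zeta_l^\alpha$$
satisfy, in each coordinate of $\alpha$, a monic recurrence of order $N$ with bounded coefficients. Their initial values are bounded. Hence $|\langle f,\phi_\alpha\rangle|\le C^{1+|\alpha|}/\sqrt{\alpha!}$, which is square summable.

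Second, Lemma C.1 applied to the escaping points gives $|r^\infty(x)|\le o(1)\|r^\infty\|$ for each $x$. So $r^\infty/\|r^\infty\|$ tends weakly to zero where it is defined. The two facts imply $|\langle r^0,r^\infty\rangle|\le o(1)\|r^0\|\|r^\infty\|$. Since $\|r\|\le\|\mu\|$ is bounded, both parts are bounded. Along a subsequence, $r^0\to r_*$ and $\mu^0\to\mu_*$ in norm, and $r\to r_*$ weakly.

We claim that $r_*\neq0$. Consider $f(x)=e^{-|x|^2/2}\prod|x-z_j|^2$, with the product over the convergent specification points. These functions converge in $\mathcal H$. Moreover $\langle r^0,f\rangle\ge\sum_if(x_i)$, and the right side has a positive limit because $m<n$. This proves the claim.

By (a), $\langle r,r^0\rangle=\langle r,\mu^0\rangle$. In the limit, $\langle r_*,\mu_*\rangle=\|r_*\|^2>0$, so $r_*(x)>0$ for some $x$.

If the assertion failed, $\nu^0+\mu^\infty+r_*(x)k_x$ would be admissible with at most $m$ points. Its squared error tends to
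$$\|r_*\|^2-r_*(x)^2<\liminf\|r\|^2,$$
which contradicts optimality. ∎

### C.6 Proof of Proposition 4.2

By (O1), $T_Y$ is $C^1$ near almost every $X$. The squared lengths of the projections of the coordinate vectors onto the row space of $DT_Y(X)$ sum to its rank, which is at most $p$. So at most $p$ entries are at distance less than $(p+1)^{-1/2}$ from that space. Lemma C.4 applies to all the others. ∎

### C.7 Proof of Theorems 4.3 and 4.5

Call $(X,Y)$ *regular* if, on a neighborhood of $X$, the map $T_Y$ is $C^1$ and the minimum is attained either everywhere or nowhere. For each $Y$, this holds for almost every $X$ by (O1).

Fix $X$ as in Lemma C.5. We show that there is $c(X)>0$ such that, for every $Y$ with $(X,Y)$ regular, the entries that are not $c(X)$-hidden obey the stated restrictions on number and depth, or are absent where the theorems say so. This suffices. The set of $X$ for which a given $c$ works is definable, and its probability tends to one as $c\to0$, so Lemma C.4 finishes the proof.

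Suppose that no $c$ works. Take $Y_\ell$ witnessing failure at $c=1/\ell$. After passing to a subsequence, the nonempty set $I$ of entries that are not $1/\ell$-hidden is fixed. Since $DT_{Y_\ell}(X)\neq0$, the rule returns minimizers near $X$.

**Step 1: the row space.** Let $z_1,\dots,z_m$ be the points of the minimizer, and $U_\ell=U(z_1,\dots,z_m)$. Write the $p$ equations of Lemma C.7(a) as $\Psi(X,\theta)=0$, where $\theta=T_{Y_\ell}(X)$. Differentiation gives $\partial_X\Psi=-\partial_\theta\Psi\,DT_{Y_\ell}$. The row space of $\partial_X\Psi$ is
$$\{(\nabla f(x_1),\dots,\nabla f(x_n)):f\in U_\ell\}.$$

This space has dimension $p$. Otherwise some nonzero $f\in U_\ell$ would have zero gradient at all records. Lemma C.5, applied to unbounded multiples of $\partial_1f$, would make $\partial_1f$ vanish on a ball and hence everywhere. That is impossible for a nonzero function decaying at infinity.

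The row spaces of $\partial_X\Psi$ and $DT_{Y_\ell}$ are therefore equal. For each $(i,a)\in I$ we obtain $f_\ell\in U_\ell$ with
$$\partial_bf_\ell(x_h)\longrightarrow\mathbf 1\{(h,b)=(i,a)\}\qquad\text{for all }h,b.\tag{13}$$

**Step 2: the Cauchy kernel.** Choose positive $\epsilon_\ell\to0$ so that $\partial_af_\ell/\epsilon_\ell$ is bounded at all records other than $x_i$. There are $n-1>(2d+1)m$ of them. By Lemma C.5, $\Omega$ is nonempty along a subsequence. By Lemma C.6(b) it contains $x_i$, which contradicts (13). This proves Theorem 4.5.

**Step 3: removing the bounded Gaussian centers.** Pass to a subsequence as in Lemma C.7(b), and let $s\le t$ be the number of escaping specification points. Split $f_\ell=f_\ell^0+f_\ell^\infty$ accordingly. We claim that $\max_h|\partial_bf_\ell^0(x_h)|\to0$ for every $b$.

If not, pass to a subsequence on which this maximum is bounded below, and divide by it. We get $g_\ell^0\in\mathcal G_{m-s}$ and $g_\ell^\infty\in\mathcal G_s$ with
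$$\max_h|g_\ell^0(x_h)|=1,\qquad(g_\ell^0+g_\ell^\infty)(x_h)\to0\quad(h\ne i).$$
Thus $g_\ell^\infty$ is bounded at $n-1$ records. By Lemmas C.5 and C.6(c), along a subsequence it tends to zero at no fewer than
$$n-1-(2d+1)s>(2d+1)(m-s)$$
of them. At these records $g_\ell^0$ also tends to zero.

Choose positive $\epsilon_\ell\to0$ so that $g_\ell^0/\epsilon_\ell$ is bounded there. By Lemmas C.5 and C.6(b), a subsequence is bounded at every record. This contradicts the normalization and proves the claim. Hence (13) holds with $f_\ell^\infty$ in place of $f_\ell$.

**Step 4: number and depth.** For each $\ell$, the vectors $(\nabla f_\ell^\infty(x_h))_h$ belonging to the entries of $I$ lie in one space of dimension at most $(d+1)s$. They converge to distinct coordinate vectors, so
$$|I|\le(d+1)s\le(d+1)t.$$
If the $Y_\ell$ are bounded, then $s=0$ and $I$ is empty.

Finally, let $(i,a)\in I$. Choose positive $\epsilon_\ell\to0$ so that $\partial_af_\ell^\infty/\epsilon_\ell$ is bounded at all records other than $x_i$. At $x_i$ it tends to infinity. Along a subsequence, $\Omega$ misses $x_i$ and at most $(2d+1)s$ other records. It is open and convex by Lemma C.6(a), so some closed half-space containing $x_i$ is disjoint from it. The depth of $x_i$ is therefore at most $(2d+1)t+1$.

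So $I$ obeys all the restrictions, contrary to its choice. ∎

### C.8 Proof of Corollary 4.4

Let $K=\lfloor(d+1)t/d\rfloor$, which is at most $n$. Fix $u$, and choose $\tau$ so small that $X$ is separated with probability at least $1/2$. Minimizers exist, and $E_{m-t}(X)\le1/4$ by Lemma 2.1. For any $\delta>0$, Theorem 3.2 with large $L$ exposes $K$ records on this event.

Exposing $K+1$ records requires $d(K+1)>(d+1)t$ exposed entries, which is negligible by Theorem 4.3. ∎
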